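# Train Now, Transfer Later: How Much of the Source Must a Pretrained Model Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Kpotufe showed that a learner holding both source and target data can sometimes do much better than with either dataset alone, at a rate given by their *strong modulus of transfer*. In practice, however, the source data are reduced to a pretrained model before the target is known. We determine how large this model must be for the strong rate to remain attainable, for every VC class and over all pretraining and fine-tuning procedures, proper or not.

Up to factors polynomial in the VC dimension and logarithmic in the accuracy, the answer is the size of the smallest *coreset* that preserves all source risks. Thus no pretrained model is substantially more compact than a replay buffer. A single classifier suffices for weak transfer, yet no infinite class admits strong transfer from a model of bounded size. For linear classifiers in $\mathbb R^p$ and $n_P$ source examples, the required size is of order $n_P^{p/(p+1)}$. This lower bound holds even when source and target share an optimal classifier and the target sample has constant size.

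## 1 Introduction

In *supervised transfer learning*, labeled data from a source distribution $P$ are used alongside labeled data from a target distribution $Q$ in order to predict well under $Q$. Hanneke and Kpotufe [HK24] identified two regimes for this problem. In the *weak* regime, their rate is that of the more useful of the two datasets. In the *strong* regime it is faster: the target data first eliminate some hypotheses, and the source data then choose among those that remain.

Their procedure for the strong regime consults the source sample after seeing the target sample. Transfer is usually carried out in the opposite order. One trains on the source, saves a *checkpoint*, and gives it to users who never see the source data. One stylized form of fine-tuning is shown to be suboptimal in [HK24]. But a checkpoint could hold an ensemble, a representation, a curvature matrix or a synthetic dataset, and there are many ways to adapt it. This leaves a basic question. *Can any form of pretraining followed by adaptation deliver the aggregate value of the two datasets, and how large must the checkpoint be?*

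We answer this question for binary classification. One valid checkpoint is a reweighted subsample of the source data, to be *replayed* once the target arrives. Such a subsample approximates the source risk of every hypothesis. This looks wasteful, since a transfer learner never has to report a source risk or even predict well on the source. Our main theorem says that it is nevertheless essentially optimal, for every hypothesis class.

**Formal Overview of Results.** Let $\mathcal H$ have VC dimension $d$, and let $\delta(\epsilon_1,\epsilon_2)$ be the strong modulus. Joint training attains target excess risk of order $\delta(\epsilon_Q,\epsilon_P)$, where $\epsilon_\mu\approx\sqrt{d/n_\mu}$. Let $B^*(\epsilon)$ be the smallest number of bits in a checkpoint from which the rate $\delta(\epsilon_Q,\epsilon)$ can be attained. Let $m(\epsilon)$ be the number of weighted examples needed to approximate all risks over $\mathcal H$ to within $\epsilon$.

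- *Replay is optimal for every class* (Theorems 1 and 2). A checkpoint consisting of $m(\epsilon)$ examples attains source accuracy $O(\epsilon)$. Conversely,
$$B^*(\epsilon/L^{6})> m(\epsilon)/L^{14},\qquad\text{where } L\asymp d\log(ed/\epsilon).$$
Below this size there are pairs $(P,Q)$ on which joint training has excess risk zero, while the checkpoint leaves an excess risk of order $n_Q^{-1/2}$. The lower bound allows unlimited source data and computation.

- *Model size must grow with the data* (Corollary 1). To match joint training on $n_P$ source examples, every infinite VC class needs a checkpoint of size at least of order $\sqrt{n_P}$. The weak modulus, in contrast, is attainable from one stored classifier.

- *A sharp law for linear classifiers* (Theorem 3). In $\mathbb R^p$, order $\epsilon^{-2p/(p+1)}$ bits are necessary and as many examples suffice. So a checkpoint of $B$ bits guarantees no more than $O(B^{1+1/p})$ source examples would, however much data it was trained on. Here the hard pairs share a risk minimizer, and the target is supported on $2p+1$ points.

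**Other Related Works.** The closest lower bounds concern distributed and continual learning. Daumé et al. [DPSV12] proved that learning a halfplane on pooled noiseless data takes $\Omega(1/\epsilon)$ one-way communication. Kane et al. [KLMY19] used $\epsilon$-approximations for agnostic learning on pooled data, and proved an $\tilde\Omega(1/\epsilon)$ lower bound for a particular class. Memory requirements for continual learning appear in [KHD20, CPP22].

In all of these problems the output must be accurate on the earlier data. Ours is judged on the target alone, so those lower bounds do not apply. Indeed, the instances of Theorem 3 are easy as distributed problems, since the target could send its few examples to the source. Their difficulty comes entirely from the order of training.

Small coresets are classically built from low-discrepancy colorings [MWW93, Mat95]. Discrepancy also gives lower bounds for summaries that must *report* approximate range counts [WY13, HY14]. We use the first idea in Lemma 3. The new difficulty is that a fine-tuned classifier reports no counts. It reveals only which label the source favors within a version space, and we must show that such answers carry as much information as the risks themselves.

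Empirically, Kotha and Liang [KL26] report that replaying pretraining data improves fine-tuning. Our results give a setting in which no better design of a small checkpoint can remove this advantage.

## 2 Preliminaries

### 2.1 Basic Definitions

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension $1\le d<\infty$, satisfying the usual measurability conditions. For a distribution $\mu$ on $\mathcal X\times\{\pm1\}$, any classifier $h$, and $V\subset\mathcal H$, write
$$R_\mu(h)=\mu(h(X)\ne Y),\qquad \mathcal E_\mu(h;V)=R_\mu(h)-\inf_{h'\in V}R_\mu(h').$$
Put $\mathcal E_\mu(h)=\mathcal E_\mu(h;\mathcal H)$ and $\mathcal H_\mu(\epsilon)=\{h\in\mathcal H:\mathcal E_\mu(h)\le\epsilon\}$. The samples $S_P\sim P^{n_P}$ and $S_Q\sim Q^{n_Q}$ are independent.

**Definition 1 (Moduli and confidence sets [HK24]).** The weak and strong moduli are
$$\delta(\epsilon)=\sup\{\mathcal E_Q(h):h\in\mathcal H_P(\epsilon)\},$$
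$$\delta(\epsilon_1,\epsilon_2)=\sup\{\mathcal E_Q(h):h\in\mathcal H_Q(\epsilon_1),\ \mathcal E_P(h;\mathcal H_Q(\epsilon_1))\le\epsilon_2\}.$$
A set $\hat{\mathcal H}_Q$ computed from $S_Q$ is an *$(\epsilon_Q,\tau,C)$-strong confidence set* if $\mathcal H_Q(\epsilon_Q/C)\subset\hat{\mathcal H}_Q\subset\mathcal H_Q(\epsilon_Q)$ with probability at least $1-\tau$.

With probability $1-\tau$, empirical risks on $n$ examples are uniformly accurate to $O(\sqrt{(d+\log(1/\tau))/n})$ [Tal94]. Hence such sets exist with $C=2$ and $\epsilon_Q$ of this order.

### 2.2 Checkpoints and Coresets

**Definition 2 (Two-stage learner).** A *$B$-bit learner*, $B\ge1$, first maps $S_P$ to a checkpoint $W\in\{0,1\}^B$. It then maps $(W,S_Q)$ to a classifier $\hat h$, which need not lie in $\mathcal H$. Both maps are arbitrary. They may depend on $n_P$ and $n_Q$, and may share randomness.

The learner is *strong at accuracy $\epsilon$* if there are $n_P$, $C<\infty$ and a sequence $\epsilon_Q=\epsilon_Q(n_Q)\to0$ such that, for all $P$, $Q$ and $n_Q$,
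$$\mathbb P\big(\mathcal E_Q(\hat h)\le C\,\delta(\epsilon_Q,\epsilon)\big)\ge 3/4 .$$
We write $B^*(\epsilon)$ for the least $B$ for which such a learner exists.

The requirement is deliberately mild: $C$ may be arbitrarily large and $\epsilon_Q$ may decrease arbitrarily slowly. Our lower bounds hold even if the first stage is given $P$ itself.

**Definition 3 (Coreset size).** An *$\epsilon$-coreset* of a finitely supported distribution $P$ is a distribution $P'$ on a subset of its atoms with $\sup_{h\in\mathcal H}|R_P(h)-R_{P'}(h)|\le\epsilon$. Let $m(\epsilon)$ be the least integer such that every finitely supported $P$ has an $\epsilon$-coreset with at most $m(\epsilon)$ atoms.

Random sampling gives $m(\epsilon)=O(d/\epsilon^2)$. For fixed $d\ge2$ one has $m(\epsilon)=O(\epsilon^{-2d/(d+1)})$ [MWW93, Mat95]. For linear classifiers in $\mathbb R^p$,
$$m(\epsilon)\asymp\epsilon^{-2p/(p+1)},\tag{1}$$
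with constants depending on $p$. The upper bound is from [Mat95]. The lower bound, which allows arbitrary weights, is from [Ale90].

## 3 Rates in Terms of Checkpoint Size

### 3.1 Upper Bounds by Replay

**Remark 1 (Weak transfer needs one classifier).** Store any $\hat h_P\in\mathcal H_P(\epsilon_P)$. Return it if it lies in $\hat{\mathcal H}_Q$, and otherwise return any member of $\hat{\mathcal H}_Q$. In the second case $\delta(\epsilon_P)>\epsilon_Q/C$. So in both cases the excess risk is at most $C\min\{\epsilon_Q,\delta(\epsilon_P)\}$. This is a version of the robust validation discussed in [HK24].

For the strong modulus we store a coreset instead.

**Algorithm 1 (Replay).**
> *Pretraining:* store an $\epsilon$-coreset $P'$ of the empirical distribution of $S_P$, with at most $m(\epsilon)$ atoms.
>
> *Adaptation:* return a minimizer $\hat h$ of $R_{P'}$ over $\hat{\mathcal H}_Q$.

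**Theorem 1.** *Let $\hat{\mathcal H}_Q$ be an $(\epsilon_Q,\tau,C)$-strong confidence set. Suppose that empirical source risks are uniformly accurate to $\epsilon_P$ with probability $1-\tau$. Then, with probability at least $1-2\tau$, Algorithm 1 satisfies*
$$\mathcal E_Q(\hat h)\le C\,\delta(\epsilon_Q,\,2\epsilon_P+2\epsilon).$$

*Proof.* We follow the last case of the analysis of the adaptive procedure in [HK24]. Put $\epsilon'=2\epsilon_P+2\epsilon$. On the two events, $\hat h\in\mathcal H_Q(\epsilon_Q)$ and $\mathcal E_P(\hat h;\hat{\mathcal H}_Q)\le\epsilon'$.

Suppose $R_P$ has the same infimum over $\mathcal H_Q(\epsilon_Q/C)$ as over $\mathcal H_Q(\epsilon_Q)$. Then this is also its infimum over $\hat{\mathcal H}_Q$, so $\mathcal E_Q(\hat h)\le\delta(\epsilon_Q,\epsilon')$.

Otherwise, some $\epsilon'$-minimizer of $R_P$ over $\mathcal H_Q(\epsilon_Q)$ lies outside $\mathcal H_Q(\epsilon_Q/C)$. Then $C\delta(\epsilon_Q,\epsilon')>\epsilon_Q\ge\mathcal E_Q(\hat h)$. ∎

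### 3.2 Replay Is Optimal for Every Class

The following is our main result. It is proved in Appendix A.

**Theorem 2 (General Lower Bound).** *There are universal constants $C_0,c>0$ such that the following holds for every $\mathcal H$ and $0<\epsilon<1$. Let $L=\lceil C_0d\log(ed/\epsilon)\rceil$, and consider any $B$-bit learner with*
$$B\le m(\epsilon)/L^{14}.$$
*For every $n_P$ and every $n_Q\ge1$, there is a pair $(P,Q)$ supported on $O(d/\epsilon^2)$ points such that:*

1. *$\mathcal H$ contains a Bayes classifier for $Q$;*
2. *$\delta(\epsilon_1,\epsilon/L^6)=0$ for all $\epsilon_1\le c\epsilon^2/d$;*
3. *$\mathcal E_Q(\hat h)\ge 1/(40\sqrt{n_Q})$ with probability greater than $1/4$.*

*In particular, $B^*(\epsilon/L^6)>m(\epsilon)/L^{14}$.*

Once both sample sizes exceed a polynomial in $d/\epsilon$, joint training has zero excess risk on these pairs with high probability. The $B$-bit learner has the same dependence on $n_Q$ as a learner that ignores the source.

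**Remark 2 (Bits and examples).** In Algorithm 1 the weights can be rounded to within $\epsilon/m(\epsilon)$, which changes each risk by at most $\epsilon$. On a finite domain we therefore have
$$B^*(\epsilon/L^6)>\frac{m(\epsilon)}{L^{14}}\qquad\text{and}\qquad B^*(6\epsilon)=O\Big(m(\epsilon)\log\frac{2|\mathcal X|}{\epsilon}\Big).$$
On an infinite domain the upper bound counts examples. The lower bound does not come from the cost of naming points, since its proof uses one fixed set of $O(d/\epsilon^2)$ points.

**Corollary 1 (Growth of the Checkpoint).** *As $\epsilon\to0$:*

1. *every infinite class has $B^*(\epsilon)=\Omega(1/\epsilon)$;*
2. *every VC class containing the linear classifiers on $\mathbb R^p$ has $B^*(\epsilon)\ge\epsilon^{-2p/(p+1)}/\mathrm{polylog}(1/\epsilon)$.*

The first claim is proved in Section 4. The second follows from Theorem 2 and (1), because $m(\epsilon)$ is monotone in the class. It applies, for example, to any fixed ReLU architecture that can represent linear classifiers. Monotonicity is not evident for $B^*$ itself, since enlarging the class changes the modulus.

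### 3.3 A Sharp Law for Linear Classifiers

The pairs in Theorem 2 need not share a risk minimizer, and its conclusion is informative only for large target samples. For linear classifiers we remove both qualifications, as well as the logarithmic factors.

**Theorem 3.** *Let $\mathcal H$ be the affine linear classifiers on $\mathbb R^p$. There is $c_p>0$ such that the following holds for $\epsilon<c_p$ and any $B$-bit learner with $B\le c_p\,\epsilon^{-2p/(p+1)}$. For every $n_P$ and every $n_Q\ge1$, there is a pair $(P,Q)$ such that:*

1. *$Q$ is supported on $2p+1$ points, and one $h^*\in\mathcal H$ both minimizes $R_P$ and is Bayes for $Q$;*
2. *$\delta(\epsilon_1,\epsilon)=0$ for all $\epsilon_1<1/(4p)$;*
3. *$\mathcal E_Q(\hat h)\ge1/(40\sqrt{n_Q})$ with probability greater than $1/4$.*

The proof is in Appendix B. By (1) and Theorem 1, replaying $O(\epsilon^{-2p/(p+1)})$ examples gives zero excess risk on these pairs from only $O(p^3)$ target examples. Setting $\epsilon\asymp n_P^{-1/2}$ gives the law $n_P^{p/(p+1)}$.

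## 4 Reading a Checkpoint by Fine-Tuning

All our lower bounds use target tasks to put questions to the checkpoint.

**Definition 4 (Probe).** A *probe* is a pair $(S,x)$, where $S$ is a finite set of labeled examples and $x\in\mathcal X$. Let $V(S)$ be the set of hypotheses consistent with $S$. A source $P$ *answers $y$ with margin $\gamma$* if $V(S)\neq\emptyset$ and every $h\in V(S)$ with $\mathcal E_P(h;V(S))\le\gamma$ has $h(x)=y$.

Fix $n_Q$ and let $\rho=1/(40\sqrt{n_Q})$. To a probe and a label $y$ we associate a target $Q^y$. With probability $1/2$ it draws a uniform example from $S$. If $S$ is empty, it instead draws $x$ with a fair label. With the remaining probability it draws $x$, labeled $y$ with probability $1/2+\rho$.

**Lemma 1.** *Suppose $P$ answers $y$ to $(S,x)$ with margin $\gamma$, and let $Q=Q^y$. Then:*

- *every $h\in V(S)$ with $h(x)=y$ is Bayes for $Q$;*
- *every classifier $f$ with $f(x)\ne y$ has $\mathcal E_Q(f)\ge\rho$;*
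- *$\delta(\epsilon_1,\gamma)=0$ for all $\epsilon_1<1/(2\max\{|S|,1\})$.*

*Proof.* Some $h\in V(S)$ has $h(x)=y$. Hence, for every classifier $f$,
$$\mathcal E_Q(f)=\tfrac12\,(\text{fraction of }S\text{ misclassified by }f)+\rho\,\mathbb 1\{f(x)\ne y\}.$$
This gives the first two claims. If $\epsilon_1<\rho$, all members of $\mathcal H_Q(\epsilon_1)$ have zero excess risk. Otherwise $\mathcal H_Q(\epsilon_1)=V(S)$, and the third claim follows from Definition 4. ∎

Say that a learner *solves* a family of sources and probes if, whenever a source $P$ answers $y$ to a probe $(S,x)$ with margin $\gamma$, the learner has $\hat h(x)=y$ with probability at least $3/4$ under $(P,Q^y)$. By Lemma 1, it suffices to build families that no learner with a small checkpoint solves. The next lemma is a standard indexing argument (see [KNR99]).

**Lemma 2.** *Suppose a $B$-bit learner solves a family with $K$ probes.*

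1. *If for every $\sigma\in\{\pm1\}^K$ some source answers $\sigma_j$ to probe $j$ for all $j$, then $B\ge K/10$.*
2. *If there are $M$ sources, any two of which give opposite answers to some probe, then $B\ge(\log_2M-1)/\lceil13\log(2K)\rceil$.*

*Proof.* For each probe, convexity gives
$$\mathrm{KL}(Q^+\|Q^-)\le\rho\log\frac{1+2\rho}{1-2\rho}\le8\rho^2 .$$
By Pinsker's inequality, the laws of the two target samples are within total variation $2\rho\sqrt{n_Q}=1/20$.

Given the checkpoint, run the second stage on a simulated sample from $Q^+$ and read off $\hat h(x)$. This decoder does not depend on $P$. It recovers the answer, whenever there is one, with probability at least $0.7$.

For the first claim, take $\sigma$ uniform and condition on the shared randomness $\omega$. Independence of the $\sigma_j$ and Fano's inequality give
$$B\ge\sum_jI(\sigma_j;W\mid\omega)\ge K(1-H_2(0.3))\ge K/10,$$
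where $H_2$ is the binary entropy.

For the second claim, generate $N=\lceil13\log(2K)\rceil$ independent checkpoints and decode each probe by majority vote. By Hoeffding's inequality, each answer is missed with probability at most $e^{-0.08N}\le1/(2K)$. So for each source, all its answers are recovered with probability at least $1/2$. Fix all randomness so that this happens for at least $M/2$ sources. These sources have distinct tuples of checkpoints, and hence $2^{NB}\ge M/2$. ∎

*Proof of Corollary 1(1).* Take $2^k$ distinct hypotheses and a minimal finite set of points on which they remain distinct. This set has at least $k$ points. Keep $k$ of them, $x_1,\dots,x_k$. By minimality, for each $j$ there are two hypotheses that differ at $x_j$ and at no other kept point. Let $S_j$ consist of the other kept points with the labels common to these two hypotheses.

The uniform distribution on $\{(x_j,\sigma_j)\}_{j\le k}$ answers $\sigma_j$ to $(S_j,x_j)$ with any margin below $1/k$. Lemmas 1 and 2 give $B^*(\epsilon)\ge k/10$ for $\epsilon<1/k$. ∎

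**Example 1 (Noiseless covariate shift).** The obstruction persists without noise, as a construction in the spirit of [DPSV12] shows. Place $k$ pairs of adjacent points $a_j^+,a_j^-$ on a circle, and let $b_j$ be the midpoint of the $j$th pair. Let $P_\sigma$ be uniform on the points $a_j^{-\sigma_j}$, all labeled $-1$. There are halfplanes that contain $b_j$ and make no source error, and each of them contains $a_j^{\sigma_j}$. So $P_\sigma$ answers $\sigma_j$ to the probe $(\{(b_j,+1)\},a_j^+)$ with any margin below $1/k$.

For nonempty $S$, Lemmas 1 and 2 also hold for the noiseless target that puts mass $\rho=1/(20n_Q)$ on $(x,y)$ and the rest uniformly on $S$, because the total variation is again at most $1/20$. Thus $\Omega(1/\epsilon)$ bits are needed even when one halfplane labels both domains perfectly. Here joint training has $\epsilon_P=O(\log n_P/n_P)$, so matching it requires $\Omega(n_P/\log n_P)$ bits.

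## 5 Final Remarks

*Shared minimizers.* For linear classifiers, restricting to pairs with a common risk minimizer does not reduce the checkpoint size. We do not know whether this holds for every class.

*Small target samples.* Definition 2 covers all target sample sizes, as is natural when the target is unknown at pretraining time. Theorem 3 shows that a constant bound on $n_Q$ does not help for linear classifiers. The joint dependence on $n_Q$ and $\epsilon$ for general classes remains open. We have also not optimized the powers of $L$ in Theorem 2.

*Other losses.* For convex classes with convex losses the two moduli give the same rate [HK24], so one predictor is enough by Remark 1. It would be interesting to find the quantity that replaces $m(\epsilon)$ in nonconvex regression.

## Appendix A. Proof of Theorem 2

The proof has four steps.

1. A large coreset size gives points on which $\mathcal H$ is far from every low-dimensional subspace.
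2. This yields many orthonormal directions in which every hypothesis is nearly sparse.
3. From these we build exponentially many sources, any two of which favor opposite halves of some version space.
4. Such a disagreement can always be detected by a single probe.

**Conventions.** Let $n_0=O(d/\epsilon^2)$ be such that every finitely supported distribution has an $\epsilon/2$-coreset with at most $n_0$ atoms. Given points $x_1,\dots,x_n$ with $n\le n_0$, repetitions allowed, let
$$T=\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}\subset\{\pm1\}^n.$$
We identify hypotheses with these vectors. Write $\operatorname{ham}(g,g')$ for Hamming distance. The *interval* $[g,g']$ is the set of $h\in T$ that agree with $g$ and $g'$ wherever these two agree. Every $h\in[g,g']$ satisfies
$$\operatorname{ham}(g,h)+\operatorname{ham}(h,g')=\operatorname{ham}(g,g').\tag{2}$$

Sauer's lemma gives $|T|\le(n+1)^d$. We take $C_0$ large enough that $n_0$ and $|T|$ are at most $e^{L/100}$, that $L^2/\epsilon\le2^L$, and that $L$ exceeds the absolute constants below. Write $m=m(\epsilon)$. Since $B\ge1$, the hypothesis of the theorem gives $m\ge L^{14}$. All quantities rounded below are therefore large, and each rounding costs at most a factor of $2$.

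### A.1 From Coresets to Distance from Subspaces

We use the partial coloring theorem of Lovett and Meka [LM15], with its tolerance parameter sent to zero by compactness.

> If $v_1,\dots,v_N\in\mathbb R^n$ and $c_1,\dots,c_N\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$, then some $z\in[-1,1]^n$ has at least $n/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle z,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

**Lemma 3.** *There are $n\in[m/2,n_0]$ and points $x_1,\dots,x_n$ such that every subspace $F\subset\mathbb R^n$ of dimension at most $n/32$ satisfies $\max_{h\in T}\operatorname{dist}(h,F)>\epsilon n/L^2$, where the distance is Euclidean.*

*Proof.* Suppose not. Take $P$ with no $\epsilon$-coreset of fewer than $m$ atoms, and pass to an $\epsilon/2$-coreset with at most $n_0$ atoms. We thin this distribution repeatedly.

Suppose it currently has $M\ge m$ atoms. Let $(x_a,y_a)$, $a\le n=\lceil M/2\rceil$, be the lightest ones. Their masses satisfy $p_a\le1/n$. By assumption, some subspace $F$ of dimension at most $n/32$ is within $\epsilon n/L^2$ of every $h\in T$. Let $D=\operatorname{diag}(p_ay_a)$, and let $\Pi_F$ be the orthogonal projection onto $F$. Apply the partial coloring theorem with

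- threshold $0$ for a basis of $DF$ and for the vector $(p_a)$;
- threshold $4\sqrt{\log|T|}$ for each vector $D(h-\Pi_Fh)$, $h\in T$, whose norm is at most $\epsilon/L^2$.

Its condition holds because $n/32+2\le n/16$. Replacing $z$ by $-z$ if necessary, at least $n/4$ coordinates equal $-1$.

Replace each $p_a$ by $p_a(1+z_a)$. This preserves the total mass and removes at least $M/8$ atoms. It changes the risk of $h$ by
$$\tfrac12|\langle z,Dh\rangle|\le 2\epsilon\sqrt{\log|T|}/L^2\le\epsilon/L^{3/2}.$$
After at most $8\log n_0\le L$ steps, fewer than $m$ atoms remain. The total error is at most $\epsilon/2+\epsilon/\sqrt L\le\epsilon$, a contradiction. ∎

We fix these points for the rest of the proof.

### A.2 Sparse Coordinates

**Lemma 4.** *There are $\theta\ge\epsilon n/L^2$ and orthonormal vectors $(u_i)_{i\in I}$ in $\mathbb R^n$, with $|I|\ge n/L^8$, such that the following holds. Let $\lambda=\theta/L^3$ and $I_h=\{i\in I:|\langle u_i,h\rangle|>\lambda\}$.*

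1. *Every $h\in T$ has $|I_h|\le L$ and $\sum_{i\in I\setminus I_h}\langle u_i,h\rangle^2\le L\lambda^2$.*
2. *Some $h_0\in T$ is orthogonal to all the $u_i$, and for each $i\in I$ some $h_i\in T$ has $\langle u_i,h_i\rangle\ge\theta$.*

*Proof.* Fix any $h_0\in T$. For $i=1,\dots,\lfloor n/32\rfloor$, choose $h_i\in T$ farthest from $F_i=\operatorname{span}(h_0,\dots,h_{i-1})$. Let $\theta_i$ be its distance from $F_i$, and put $u_i=(h_i-\Pi_{F_i}h_i)/\theta_i$. These vectors are orthonormal and orthogonal to $h_0$, and $\langle u_i,h_i\rangle=\theta_i$.

The $\theta_i$ are nonincreasing, and by Lemma 3 they lie in $[\epsilon n/L^2,\sqrt n]$. So their ratios are at most $2^L$. Take $L$ consecutive runs of at least $n/(64L)$ indices each. In some run $I_0$, the first $\theta_i$ is at most twice the last. Call the last value $\theta$. The greedy choice at the start of this run gives
$$\sum_{i\in I_0}\langle u_i,h\rangle^2\le4\theta^2\qquad\text{for all }h\in T.$$

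Form $I$ by keeping each $i\in I_0$ independently with probability $\lambda^2/(4\theta^2)=1/(4L^6)$. For fixed $h$, the variable
$$Z_h=\sum_{i\in I}\min\{\langle u_i,h\rangle^2/\lambda^2,\,1\}$$
is a sum of independent terms in $[0,1]$ with total mean at most $1$. Hence $\mathbb Ee^{Z_h}\le e^{e-1}<6$ and $\mathbb P(Z_h>L)\le6e^{-L}$.

By Chebyshev's inequality, $|I|\ge|I_0|/(8L^6)\ge n/L^8$ with probability at least $1/2$. Since $6|T|e^{-L}<1/2$, some outcome has this size and also has $Z_h\le L$ for all $h\in T$. The latter gives both parts of the first claim. ∎

### A.3 Sources That Favor Opposite Halves of an Interval

We now select a Hamming scale at which pairs of hypotheses can be separated more strongly than at half that scale. The use of disjoint blocks is reminiscent of James's distortion argument [Jam64].

**Lemma 5.** *There are $k\ge n/L^{12}$, pairs $h_j^+,h_j^-\in T$ for $j\le k$, a set $\Sigma\subset\{\pm1\}^k$ with $|\Sigma|\ge2^{k-1}$, and vectors $\mu_\sigma\in[-2L,2L]^n$ for $\sigma\in\Sigma$, with the following property. If $g\in[h_j^+,h_j^-]$ is at least as close to $h_j^{-\sigma_j}$ as to $h_j^{\sigma_j}$ in Hamming distance, then*
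$$\langle\mu_\sigma,g\rangle\le\langle\mu_\sigma,h_j^{\sigma_j}\rangle-\frac{3\theta}{4L}.\tag{3}$$

*Proof.* Define $\psi_i(h)=\langle u_i,h\rangle\mathbb 1\{i\in I_h\}$. For $J\subset I$, let
$$\Delta_J(h,h')=\sum_{i\in J}|\psi_i(h)-\psi_i(h')|.$$

*Choice of scale.* Let $r=\lfloor|I|/(2L)\rfloor$. For $t=0,\dots,L$, put
$$\Phi_t=\min_{J\subset I:\ |I\setminus J|\le(L-t)r}\ \max\{\Delta_J(h,h'):h,h'\in T,\ \operatorname{ham}(h,h')\le n/2^t\}.$$
Every admissible $J$ is nonempty, and $\Delta_J(h_i,h_0)\ge\theta$ for $i\in J$. Thus $\Phi_0\ge\theta$. Also $\Phi_L=0$, since $n<2^L$. Fix $t$ with
$$\Phi_t-\Phi_{t+1}\ge\theta/L,\tag{4}$$
and let $J$ attain the minimum defining $\Phi_{t+1}$.

*Choice of pairs.* Start with $J_1=J$. For $j=1,\dots,\lfloor r/(2L)\rfloor$, choose $h_j^\pm$ at Hamming distance at most $n/2^t$ with $\Delta_{J_j}(h_j^+,h_j^-)\ge\Phi_t$. Then set
$$A_j=J_j\cap(I_{h_j^+}\cup I_{h_j^-}),\qquad J_{j+1}=J_j\setminus A_j .$$
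Each block $A_j$ has at most $2L$ elements. So $|I\setminus J_j|\le(L-t)r$ throughout, and the choice is always possible.

The blocks are disjoint. The set $I_{h_j^+}\cup I_{h_j^-}$ meets no later block and at most $2L$ earlier ones. Color the indices $j$ greedily with $2L+1$ colors, giving $j$ a color different from those of the earlier blocks that this set meets. Keep the largest color class and renumber it $1,\dots,k$. Then $k\ge|I|/(48L^3)\ge n/L^{12}$, and
$$\psi_i(h_j^\pm)=0\qquad\text{for }i\in A_l,\ l\ne j.\tag{5}$$

*The vectors.* For $i\in A_j$, let $\xi_i\in\{\pm1\}$ be the sign of $\psi_i(h_j^+)-\psi_i(h_j^-)$, chosen arbitrarily at zero. For $\sigma\in\{\pm1\}^k$, define
$$\mu_\sigma=\sum_j\sigma_j\sum_{i\in A_j}\xi_iu_i,\qquad f_\sigma(h)=\sum_j\sigma_j\sum_{i\in A_j}\xi_i\psi_i(h).$$
By (5),
$$f_\sigma(h_j^{\sigma_j})-f_\sigma(h_j^{-\sigma_j})=\Delta_{J_j}(h_j^+,h_j^-)\ge\Phi_t.$$
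By (2), a hypothesis $g$ as in the statement is within distance $n/2^{t+1}$ of $h_j^{-\sigma_j}$. All blocks lie in $J$, so
$$f_\sigma(g)-f_\sigma(h_j^{-\sigma_j})\le\Delta_J(g,h_j^{-\sigma_j})\le\Phi_{t+1}.$$
Together with (4), these give
$$f_\sigma(g)\le f_\sigma(h_j^{\sigma_j})-\theta/L.\tag{6}$$

*Controlling the remainder.* Let $\sigma$ be uniform. For fixed $h\in T$ we can write $\langle\mu_\sigma,h\rangle-f_\sigma(h)=\sum_j\sigma_jb_j$, where $b_j=\sum_{i\in A_j\setminus I_h}\xi_i\langle u_i,h\rangle$. Cauchy–Schwarz and Lemma 4 give $\sum_jb_j^2\le2L^2\lambda^2$. Likewise, each coordinate of $\mu_\sigma$ has the form $\sum_j\sigma_jb_j$ with $\sum_jb_j^2\le2L$, because the $u_i$ are orthonormal.

By Hoeffding's inequality, $|\sum_j\sigma_jb_j|>\sqrt L\,\|b\|_2$ has probability at most $2e^{-L/2}$. Take a union bound over these $|T|+n$ sums. For at least half of all $\sigma$,
$$\|\mu_\sigma\|_\infty\le2L\qquad\text{and}\qquad\max_{h\in T}|\langle\mu_\sigma,h\rangle-f_\sigma(h)|\le\sqrt2\,L^{3/2}\lambda\le\frac{\theta}{8L}.$$
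Let $\Sigma$ be the set of these $\sigma$. Then (6) implies (3). ∎

### A.4 Detecting the Disagreement with One Probe

Favoring one half of an interval need not determine the label of any single point. The next lemma finds a smaller interval on which it does.

**Lemma 6.** *Let $\phi,\phi':T\to\mathbb R$, let $g_0,g_0'\in T$, and let $\gamma>0$. Suppose that no $h\in[g_0,g_0']$ satisfies both $\phi(h)\ge\phi(g_0)-L\gamma$ and $\phi'(h)\ge\phi'(g_0')-L\gamma$. Then there are $g,g'\in T$ and a coordinate $a$ with $g_a\ne g'_a$ such that, for all $h\in[g,g']$,*
$$\phi(h)\ge\phi(g)-\gamma\ \Rightarrow\ h_a=g_a,\qquad\quad \phi'(h)\ge\phi'(g')-\gamma\ \Rightarrow\ h_a=g'_a.$$

*Proof.* Suppose not. Then for any pair $(g,g')$ and any coordinate $a$ where they differ, we can make them agree at $a$ by one of two *moves*. Either we replace $g$ by a member of $[g,g']$ and lose at most $\gamma$ in $\phi$, or we replace $g'$ by a member of $[g,g']$ and lose at most $\gamma$ in $\phi'$. A move preserves all existing agreements, so the interval only shrinks.

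Let $D$ be the current set of disagreements. The disagreement sets of pairs in $T$ form a family of VC dimension $O(d)$. By the $\epsilon$-net theorem [HW87], some $D_0\subset D$ of size $O(d)$ meets every such set that contains more than half of $D$. With $O(d)$ moves we make the pair agree on $D_0$. It then has at most $|D|/2$ disagreements.

Start from $(g_0,g_0')$ and repeat this $\lfloor\log_2n\rfloor+1$ times. For $C_0$ large, at most $L$ moves are made. We end with $g=g'\in[g_0,g_0']$, and this hypothesis contradicts the assumption. ∎

### A.5 Conclusion

For $\sigma\in\Sigma$, let $P_\sigma$ draw $a\in\{1,\dots,n\}$ uniformly and output $x_a$ with a label of mean $\mu_\sigma(a)/(2L)$. Then
$$R_{P_\sigma}(h)=\frac12-\frac{\langle\mu_\sigma,h\rangle}{4nL}.$$
For $g,g'\in T$ and $a\le n$, consider the probe $(S,x_a)$, where $S$ consists of the labeled points on which $g$ and $g'$ agree. Its version space is $[g,g']$. There are $K\le n|T|^2$ such probes, so $\lceil13\log(2K)\rceil\le L$.

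Take distinct $\sigma,\sigma'\in\Sigma$, say with $\sigma_j=+1$ and $\sigma'_j=-1$. Every member of $[h_j^+,h_j^-]$ satisfies (3) for $\sigma$ or for $\sigma'$. Lemma 6 therefore applies with
$$\phi=\langle\mu_\sigma,\cdot\rangle,\qquad\phi'=\langle\mu_{\sigma'},\cdot\rangle,\qquad(g_0,g_0')=(h_j^+,h_j^-),\qquad\gamma=\frac{\theta}{2L^2}.$$
It gives a probe to which $P_\sigma$ and $P_{\sigma'}$ give opposite answers, with margin
$$\frac{\gamma}{4nL}\ge\frac{\epsilon}{8L^5}\ge\frac{\epsilon}{L^6}.$$

By Lemma 2(2), a learner that solves this family at margin $\epsilon/L^6$ has
$$B\ge\frac{k-2}{L}\ge\frac{m}{4L^{13}}>\frac m{L^{14}}.$$
So the given learner fails on some source and probe. Since $|S|\le n_0=O(d/\epsilon^2)$, Lemma 1 gives the three claims of the theorem. Taking $n_Q$ large enough that $\epsilon_Q\le c\epsilon^2/d$ gives the bound on $B^*$. ∎

## Appendix B. Proof of Theorem 3

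Parametrize $\mathcal H$ by the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, with $h_w(x)=\operatorname{sign}\langle w,(x,1)\rangle$ and $\operatorname{sign}0=+1$. For $a\in\mathbb R^p$, put $w(a)=(a,1)/\|(a,1)\|_2$. We prescribe the source risk as a function of $w$, and then find a distribution with that risk. Constants may depend on $p$.

**The probes.** Let $r=1/M$ for an integer $M$ chosen below. Split $(1,2]^p$ into $k=M^p$ cubes of the form $\prod_i(\alpha_i,\alpha_i+r]$. For cube $j$, let $S_j$ consist of the $2p$ examples
$$(-e_i/\alpha_i,\,-1),\qquad(-e_i/(\alpha_i+r),\,+1),\qquad i=1,\dots,p.$$
The classifier $h_w$ is consistent with $S_j$ exactly when $\alpha_iw_{p+1}<w_i\le(\alpha_i+r)w_{p+1}$ for all $i$. This forces $w_{p+1}>0$. So $V(S_j)$ is the set of $h_{w(a)}$ with $a$ in cube $j$.

Let $x_j=-e_1/(\alpha_1+r/2)$. Then $h_{w(a)}(x_j)$ equals $+1$ on the half of the cube where $a_1\le\alpha_1+r/2$, and $-1$ on the other half. Let $a_j^+$ and $a_j^-$ be the centers of these two halves.

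**The risk profiles.** Fix a smooth $b:\mathbb R^p\to[0,1]$ with $b(0)=1$, supported in the ball of radius $1/5$. For $\sigma\in\{\pm1\}^k$, define
$$f_\sigma(w(a))=3\epsilon\sum_{j=1}^k b\Big(\frac{a-a_j^{\sigma_j}}r\Big).$$
Extend $f_\sigma$ to an odd function on $\mathbb S^p$ that vanishes on the equator. The $j$th bump is supported inside the half of cube $j$ with label $\sigma_j$. Thus $f_\sigma$ is smooth, and it attains its maximum $3\epsilon$ at every point $w(a_j^{\sigma_j})$.

Let $\Delta$ be the spherical Laplacian. It has smooth coefficients in the chart $a\in[1,2]^p$, and the bumps have disjoint supports. Hence
$$\|f_\sigma\|_\infty\le3\epsilon,\qquad\|\Delta^pf_\sigma\|_\infty\le C\epsilon r^{-2p}.\tag{7}$$

**Realizing the profiles.** Let $dz$ be the uniform probability measure on $\mathbb S^p$, and define
$$Ug(w)=\int\operatorname{sign}\langle w,z\rangle\,g(z)\,dz.$$
On odd functions, $U$ is twice the hemispherical transform. It multiplies spherical harmonics of odd degree $l$ by a nonzero number whose magnitude is proportional to $\Gamma(l/2)/\Gamma((l+p+1)/2)\asymp l^{-(p+1)/2}$ [Rub99].

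Expand $f_\sigma=\sum_{l\text{ odd}}f_{\sigma,l}$ in spherical harmonics, and divide each term by its multiplier to define $g_\sigma$. The eigenvalue of $-\Delta$ in degree $l$ is $l(l+p-1)\ge l^2$. Using $(lr)^{p+1}\le1+(lr)^{4p}$ and (7),
$$\|g_\sigma\|_2^2\le C\sum_ll^{p+1}\|f_{\sigma,l}\|_2^2\le Cr^{-(p+1)}\big(\|f_\sigma\|_2^2+r^{4p}\|\Delta^pf_\sigma\|_2^2\big)\le C'\epsilon^2r^{-(p+1)}.$$
Choose $M=\lfloor c\,\epsilon^{-2/(p+1)}\rfloor$ with $c$ small enough that $\|g_\sigma\|_1\le\|g_\sigma\|_2\le1$. The functions $Ug_\sigma$ and $f_\sigma$ are continuous and agree in $L^2$, so they agree everywhere.

Define $P_\sigma$ as follows. With probability $\|g_\sigma\|_1$, draw $z$ with density proportional to $|g_\sigma|$, and output
$$X=(z_1,\dots,z_p)/z_{p+1},\qquad Y=\operatorname{sign}(g_\sigma(z)\,z_{p+1}).$$
Otherwise, output the origin with a fair label. In the first case $Yh_w(X)=\operatorname{sign}g_\sigma(z)\cdot\operatorname{sign}\langle w,z\rangle$ almost surely. Therefore
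$$R_{P_\sigma}(h_w)=\tfrac12\big(1-f_\sigma(w)\big)\qquad\text{for every }w\in\mathbb S^p.$$

**Conclusion.** For each $j$, the classifier $h^*=h_{w(a_j^{\sigma_j})}$ minimizes $R_{P_\sigma}$ over $\mathcal H$, lies in $V(S_j)$, and labels $x_j$ by $\sigma_j$. Every member of $V(S_j)$ with the opposite label has $f_\sigma=0$, and so has source excess risk $3\epsilon/2$. Hence $P_\sigma$ answers $\sigma_j$ to $(S_j,x_j)$ with margin $\epsilon$.

By Lemma 2(1), a learner that solves this family has $B\ge M^p/10$. For $c_p$ small enough, this exceeds $c_p\epsilon^{-2p/(p+1)}$. So the given learner fails on some $\sigma$ and $j$. Lemma 1, with $|S_j|=2p$, shows that $h^*$ is Bayes for the corresponding target and gives the other two claims. ∎
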